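# A Short Proof of the Divergence Formulas for Watermarking-Based Detection of Deception Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naha, Teixeira, Ahlén and Dey computed the Kullback–Leibler divergences (KLD) of two cumulative sum (CUSUM) tests for a linear quadratic Gaussian (LQG) loop. In their model, the input carries a white Gaussian watermark, and an attacker replaces the measurements by an independent Gauss–Markov signal. We obtain both formulas from the expectation of a single log-likelihood ratio. The proof covers any number of inputs and outputs, singular watermark and attack covariances, and every time after the first attacked sample. Under the original stability assumptions, one Lyapunov equation supplies the steady-state covariance in the formulas. This replaces a longer cross-correlation calculation and corrects a transposition in it.

## I. Introduction

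A controller can check its sensors by adding a private random signal, called a watermark, to the plant input. Genuine measurements respond to this signal and fabricated ones do not. The evidence that each sample gives a detector is measured by a KLD.

Naha, Teixeira, Ahlén and Dey [1] evaluated this quantity for two CUSUM tests on multi-input multi-output (MIMO) systems. Their optimal test conditions on the whole past, and their sub-optimal test uses only the current innovation and the latest watermark. The two formulas form their main result, [1, Theorem 2], on which their delay expressions and watermark design rest. This paper gives a shorter proof of that theorem, including the distributions and the covariance that it needs.

### A. Related Work

Physical watermarking was introduced by Mo and Sinopoli [2] and developed in [3]. Salimi, Dey and Ahlén [4] found the sub-optimal KLD for scalar systems. They summed a series of cross-correlations and integrated a joint Gaussian density. The proof in [1] extends that route to matrices and treats the optimal test separately. The replay-attack study [5] reuses the sub-optimal formula and the series method, and [6] uses the optimal formula in a Bayesian setting. We know of no shorter published proof. Our comments and numbering refer to the January 2021 version of [1]; we have not examined its later journal version.

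The tools used here are standard. Bai, Pasqualetti and Gupta [7, Appendix B] write the KLD of an attacked innovation sequence as a second-moment term minus an entropy, and our Lemma 1 is the conditional Gaussian form of that identity. Stacking states to obtain a Lyapunov equation is a textbook device [8], used for watermarking in [9]. The cost formula in Section IV-B goes back to [2], [3], and the rank-one decomposition there is taken from [3], [10].

### B. Motivations and Contributions

In each test, the innovation is a term known to the detector plus an independent Gaussian remainder. The two KLDs differ only through the covariance of that remainder. Our contribution is to base the whole proof on this observation.

| Step | Proof in [1] | Proof here |
|---|---|---|
| Distributions under attack | Expansion in past innovations, and a joint covariance (Appendices A, B) | Two splittings of the innovation |
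| Optimal KLD | Gaussian KLD formula and second moment of the conditional mean (Appendix E) | Lemma 1 |
| Sub-optimal KLD | Joint Gaussian KLD, block inverse and Schur complement (Appendix E) | Lemma 1 again |
| Innovation covariance | Cross-correlation series and three Lyapunov equations (Appendix C) | One Lyapunov equation |

The shorter route has three further benefits.

(i) It never inverts the watermark covariance. The sub-optimal calculation in [1] does, although the watermarks recommended there have rank one.

(ii) It gives exact formulas during the transient, from the second attacked sample onward.

(iii) It corrects the covariance formula of [1, Lemma 1] for systems with several outputs.

### C. Paper Organization

Section II sets up the model and Section III defines the two divergences. Section IV states the results, Section V works through two examples, and Section VI concludes. Appendices A and B contain the entire proof of the main theorem. Appendices C and D prove supplementary results.

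### D. Notations

We write $|M|$ for a determinant, $\operatorname{tr}M$ for a trace and $D(\cdot\|\cdot)$ for the KLD between probability laws. Matrix inequalities are in the semidefinite order. A matrix is *stable* if all its eigenvalues have modulus less than one. We set $-\log 0=+\infty$.

## II. System and Attack Model

The model is that of [1].

### A. System Model during Normal Operations

The plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^p$ and $y_k\in\mathbb R^m$. The noises $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ and the watermark $e_k\sim\mathcal N(0,\Sigma_e)$ are mutually independent white sequences. Here $Q\ge0$, $R>0$ and $\Sigma_e\ge0$. The system is stabilizable and detectable, and it runs in Gaussian steady state from time $-\infty$ until the attack.

Let $P$ be the steady-state prediction error covariance of the Kalman filter. Let $S$ be the stabilizing solution of the control Riccati equation for the stage cost $x^TWx+u^TUu$, where $W,U>0$. Put
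$$\Sigma_\gamma=CPC^T+R,\qquad K=PC^T\Sigma_\gamma^{-1},$$
$$L=-(B^TSB+U)^{-1}B^TSA,\qquad \Phi=A+BL.$$
Thus $\Sigma_\gamma>0$ and $\Phi$ is stable.

Write $\bar y_k$ for the received measurement, $\hat x_k$ for the predicted state and $\gamma_k$ for the innovation. With or without an attack, the controller applies $u_k=L\hat x_{k|k}+e_k$ and computes
$$\gamma_k=\bar y_k-C\hat x_k,\qquad \hat x_{k|k}=\hat x_k+K\gamma_k,\qquad \hat x_{k+1}=\Phi\hat x_{k|k}+Be_k. \tag{1}$$

### B. Attack Strategy

The attack starts at a deterministic time $\nu$. For $k<\nu$ we have $\bar y_k=y_k$. For $k\ge\nu$ we have $\bar y_k=z_k$, where
$$z_{k+1}=A_az_k+w_{a,k},\qquad w_{a,k}\sim\mathcal N(0,Q_a),\quad Q_a\ge0. \tag{2}$$
The sequence $w_a$ is white and $z_\nu$ is zero-mean Gaussian. They are independent of each other and of $w$, $v$ and $e$. In [1], $z_\nu$ has the stationary covariance; we allow any covariance.

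For steady-state statements we use the assumption made in [1, Lemma 1 and Appendix C]:

**(S)** The matrices $A_a$ and $\mathcal A=(I-KC)\Phi$ are stable.

## III. Watermarking-Based Tests and Their Divergences

### A. Information Available to the Detector

Let $\mathcal F_k$ be the $\sigma$-field generated by $\gamma_j$ and $e_j$ for $j<k$. By (1), $\hat x_k$ is the output of a stable filter driven by these variables. Hence $\hat x_k$ and $\bar y_{k-1}=\gamma_{k-1}+C\hat x_{k-1}$ are $\mathcal F_k$-measurable.

Without an attack, $\hat x_k$ is the conditional mean of $x_k$ given the past data. The Gaussian error $x_k-\hat x_k$ is therefore independent of those data [8]. Since $\gamma_k=C(x_k-\hat x_k)+v_k$, it follows that
$$\text{without an attack, }\gamma_k\sim\mathcal N(0,\Sigma_\gamma)\text{ independently of }\mathcal F_k. \tag{3}$$

### B. Optimal and Sub-optimal CUSUM Tests

Both tests update a statistic by $g_k=\max(0,g_{k-1}+\ell_k)$, where $\ell_k$ is a log-likelihood ratio for the pair $(\gamma_k,e_{k-1})$. The optimal test conditions on all earlier pairs. The sub-optimal test uses the unconditional steady-state laws.

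Under both hypotheses, $e_{k-1}$ has the same law and is independent of the earlier pairs. Its law therefore cancels from both ratios, whether or not it has a density. By (3), the two divergences at time $k$ are
$$D^{\rm opt}_k=E\,D\big(\operatorname{law}(\gamma_k\mid\mathcal F_k)\,\big\|\,\mathcal N(0,\Sigma_\gamma)\big),$$
$$D^{\rm sub}_k=E\,D\big(\operatorname{law}(\gamma_k\mid e_{k-1})\,\big\|\,\mathcal N(0,\Sigma_\gamma)\big),$$
where the conditional laws and the expectations are taken under attack. Their steady-state values are the two quantities in [1, Theorem 2].

In [1], these values are converted into detection delays by appeal to general change-detection theory, such as [11]. That conversion is separate from the theorem, and we neither use nor reprove it.

## IV. Main Results

### A. Multiple Input Multiple Output Systems

**Lemma 1.** *Let $\gamma=\mu+\xi\in\mathbb R^m$ have a finite second moment. Suppose that $\mu$ is measurable with respect to a $\sigma$-field $\mathcal G$, and that $\xi\sim\mathcal N(0,V)$ is independent of $\mathcal G$. Then*
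$$E\,D\big(\operatorname{law}(\gamma\mid\mathcal G)\,\big\|\,\mathcal N(0,\Sigma_\gamma)\big)=\frac12\left\{\operatorname{tr}\big(\Sigma_\gamma^{-1}E[\gamma\gamma^T]\big)-m-\log\frac{|V|}{|\Sigma_\gamma|}\right\}.$$

*Proof.* See Appendix A.

**Theorem 1.** *Consider the model of Section II under attack, and put $\widetilde\Sigma_k=E[\gamma_k\gamma_k^T]$.*

*(a) For every $k>\nu$, with the value $+\infty$ allowed,*
$$D^{\rm opt}_k=\frac12\left\{\operatorname{tr}(\Sigma_\gamma^{-1}\widetilde\Sigma_k)-m-\log\frac{|Q_a|}{|\Sigma_\gamma|}\right\}, \tag{4}$$
$$D^{\rm sub}_k=\frac12\left\{\operatorname{tr}(\Sigma_\gamma^{-1}\widetilde\Sigma_k)-m-\log\frac{|\widetilde\Sigma_k-CB\Sigma_eB^TC^T|}{|\Sigma_\gamma|}\right\}. \tag{5}$$

*(b) Assume (S). Then $\widetilde\Sigma_k$ converges to $\widetilde\Sigma=G\Pi G^T$, where $G=[\,I\ \ {-C}\,]$ and $\Pi$ is the unique solution of*
$$\Pi=F\Pi F^T+\begin{bmatrix}Q_a&0\\0&B\Sigma_eB^T\end{bmatrix},\qquad F=\begin{bmatrix}A_a&0\\ \Phi K&\Phi(I-KC)\end{bmatrix}. \tag{6}$$
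*The steady-state divergences $D^{\rm opt}$ and $D^{\rm sub}$ are given by (4) and (5) with $\widetilde\Sigma$ in place of $\widetilde\Sigma_k$. They are also the limits of $D^{\rm opt}_k$ and $D^{\rm sub}_k$.*

*Proof.* See Appendix B.

Part (b) is [1, Theorem 2], where $\widetilde\Sigma$ is written $\Sigma_{\widetilde\gamma}$. The same proof gives the distributions that define the two tests in [1, Theorem 1 and Corollary 1.1].

**Corollary 1.1.** *Let $k>\nu$ and $V_k=\widetilde\Sigma_k-CB\Sigma_eB^TC^T$. Under attack,*
$$\gamma_k\mid\mathcal F_k\sim\mathcal N(A_a\bar y_{k-1}-C\hat x_k,\;Q_a),\qquad \gamma_k\mid e_{k-1}\sim\mathcal N(-CBe_{k-1},\;V_k).$$
*Moreover $V_k\ge Q_a$. If $Q_a>0$, then*
$$D^{\rm opt}_k-D^{\rm sub}_k=\frac12\log\frac{|V_k|}{|Q_a|}\ge0.$$

*Proof.* See Appendix C.

**Remark 1.** The factor $\frac12$ is missing from [1, Corollary 2.1]. Also, the first conditional law does not in general hold at $k=\nu$, which [1, Theorem 1] includes. No fake sample has been received before that instant, so the law is $\mathcal N(-C\hat x_\nu,\operatorname{cov}z_\nu)$, as in [6, Lemma 1]. This single sample does not affect the steady state.

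The next result is not needed for Theorem 1. It puts $\widetilde\Sigma$ in the form used in [1].

**Corollary 1.2.** *Assume (S). Define $Z$, $X$ and $Y$ by*
$$Z=A_aZA_a^T+Q_a,\qquad X=\sum_{i\ge0}\mathcal A^iKZ(A_a^T)^{i+1},$$
$$Y=\mathcal AY\mathcal A^T+KZK^T+\mathcal AXK^T+KX^T\mathcal A^T+(I-KC)B\Sigma_eB^T(I-KC)^T.$$
*Then*
$$\widetilde\Sigma=Z-C\Phi X-(C\Phi X)^T+C\Phi Y\Phi^TC^T+CB\Sigma_eB^TC^T.$$

*Proof.* See Appendix C.

**Remark 2.** In [1, Lemma 1], $Y$ is split into an attack part and a watermark part. The only other difference is that the series there contains $A_a^{i+1}Z$ where ours contains its transpose. The two agree when $A_aZ$ is symmetric, and in particular when $m=1$. Section V-A shows that the transpose is needed in general.

### B. Optimum Watermarking Signal

Let $\Delta LQG$ be the increase in mean stage cost that the watermark causes when there is no attack. The design results of [1] also have short proofs.

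**Theorem 2.** *(a) $\Delta LQG=\operatorname{tr}(H\Sigma_e)$, where $H=B^TSB+U$.*

*(b) Assume (S), $Q_a>0$ and $J>0$. Each of $D^{\rm opt}$ and $D^{\rm sub}$ attains its maximum over $\{\Sigma_e\ge0:\Delta LQG\le J\}$ at a matrix of rank at most one. The same holds if an orthonormal eigenbasis of $\Sigma_e$ is prescribed.*

*Proof.* See Appendix D.

**Remark 3.** Part (a) is [1, Theorem 3], whose matrix $\Sigma_L$ equals $S$. Part (b) extends [1, Theorem 4] from one output to any number. The single non-zero eigenvalue in that theorem must be read as at most one, because the zero watermark can be the only maximizer of $D^{\rm sub}$ (Section V-B).

## V. Numerical Results

Both examples can be checked by hand.

### A. The Covariance with Two Outputs

Take $B=C=Q=W=Q_a=\Sigma_e=I_2$, $R=U=2I_2$, and
$$A=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad A_a=\begin{bmatrix}0&0\\1&0\end{bmatrix}.$$
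Then $P=S=Z=\operatorname{diag}(1,2)$, $\Sigma_\gamma=\operatorname{diag}(3,4)$, $K=\operatorname{diag}(\frac13,\frac12)$ and $\Phi=\operatorname{diag}(0,\frac12)$. Since $\mathcal A=\operatorname{diag}(0,\frac14)$ and $A_a^2=0$, assumption (S) holds. Theorem 1 gives
$$\widetilde\Sigma=\operatorname{diag}\left(2,\tfrac{16}5\right),\qquad D^{\rm opt}=\tfrac12\log12-\tfrac4{15},\qquad D^{\rm sub}=\tfrac12\log\tfrac{60}{11}-\tfrac4{15}.$$

The off-diagonal zero can be seen directly. The first component of $\gamma_k$ is $[w_{a,k-1}]_1-[e_{k-1}]_1$, and neither variable enters the second component. The formula of [1, Lemma 1] gives $-\frac14$ for this entry.

### B. A Case where the Zero Watermark Is Best

Keep only the second channel of this plant, and take $A_a=0$, $Q_a=q>0$ and $\Sigma_e=t$. Then $\widetilde\Sigma=\frac{16}{15}(q+t)$, so
$$2D^{\rm sub}=\tfrac4{15}(q+t)-1-\log\frac{16q+t}{60}.$$
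The slope at $t=0$ is $\frac4{15}-\frac1{16q}$, which is negative for $q<\frac{15}{64}$. For such $q$ and sufficiently small $J$, the only maximizer is $t=0$.

## VI. Conclusion

Both divergence formulas of [1] follow from one identity once the innovation is split into a known term and an independent remainder. This step needs no invertibility of the watermark covariance and no stationarity of the attack. Under (S), the remaining steady-state covariance comes from one Lyapunov equation for the fake measurement and the predicted state.

## Appendix A: Proof of Lemma 1

Given $\mathcal G$, the law of $\gamma$ is $\mathcal N(\mu,V)$. If $V$ is singular, this law is carried by a Lebesgue-null set, and both sides are $+\infty$. Otherwise its log-likelihood ratio against $\mathcal N(0,\Sigma_\gamma)$, evaluated at $\gamma$, is
$$\frac12\left\{\gamma^T\Sigma_\gamma^{-1}\gamma-\xi^TV^{-1}\xi-\log\frac{|V|}{|\Sigma_\gamma|}\right\}.$$
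The expected KLD is the mean of this expression. The two quadratic forms have means $\operatorname{tr}(\Sigma_\gamma^{-1}E[\gamma\gamma^T])$ and $m$. ∎

## Appendix B: Proof of Theorem 1

(a) For $k>\nu$, equations (1) and (2) split the innovation in two ways:
$$\gamma_k=(A_az_{k-1}-C\hat x_k)+w_{a,k-1}, \tag{7}$$
$$\gamma_k=-CBe_{k-1}+(z_k-C\Phi\hat x_{k-1|k-1}). \tag{8}$$

In (7), the bracket is $\mathcal F_k$-measurable, because $z_{k-1}=\bar y_{k-1}$. The noise $w_{a,k-1}$ first enters the data at time $k$, so it is independent of $\mathcal F_k$. Lemma 1 with $V=Q_a$ gives (4).

In (8), the bracket is zero-mean Gaussian. It is independent of $e_{k-1}$, which enters neither $z_k$ nor $\hat x_{k-1|k-1}$. Covariances of independent terms add, so its covariance is $\widetilde\Sigma_k-CB\Sigma_eB^TC^T$. Lemma 1 with $\mathcal G=\sigma(e_{k-1})$ gives (5).

(b) Put $s_k=[z_k^T\ \ \hat x_k^T]^T$. For $k\ge\nu$, equations (1) and (2) read
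$$s_{k+1}=Fs_k+\begin{bmatrix}w_{a,k}\\Be_k\end{bmatrix},\qquad \gamma_k=Gs_k,$$
and the noise is independent of $s_k$. The matrix $F$ is block triangular, and $\Phi(I-KC)$ has the same eigenvalues as $\mathcal A$. Hence $F$ is stable by (S), and (6) has a unique solution $\Pi$. Subtracting (6) from the covariance recursion gives
$$\operatorname{cov}s_{k+1}-\Pi=F(\operatorname{cov}s_k-\Pi)F^T.$$
Thus $\Pi$ is the stationary covariance, and $\widetilde\Sigma_k\to G\Pi G^T$.

The argument of (a) applies unchanged to the stationary process and gives the steady-state formulas. These are also the limits of (4) and (5), because $-\log|\cdot|$ is continuous from the positive semidefinite matrices to $(-\infty,+\infty]$. ∎

## Appendix C: Proofs of Corollaries 1.1 and 1.2

*Corollary 1.1.* The conditional laws are read from (7) and (8). By (2), the bracket in (8) contains $w_{a,k-1}$ as an independent summand, so $V_k\ge Q_a$. Subtracting (5) from (4) gives the gap. ∎

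*Corollary 1.2.* Work in steady state and write $r_k=\hat x_{k|k}$. By (1),
$$r_k=\mathcal Ar_{k-1}+Kz_k+(I-KC)Be_{k-1}. \tag{9}$$
Let $Z=E[z_kz_k^T]$, $X=E[r_{k-1}z_k^T]$ and $Y=E[r_kr_k^T]$. Equations (2) and (9) give
$$X=E[r_kz_{k+1}^T]=E[r_kz_k^T]A_a^T=(\mathcal AX+KZ)A_a^T.$$
Iterating this identity gives the series, by (S). Taking covariances in (2), (9) and (8) gives the equations for $Z$, $Y$ and $\widetilde\Sigma$. The first two have unique solutions by (S). ∎

## Appendix D: Proof of Theorem 2

(a) By linearity, each signal is the sum of its unwatermarked version and an independent zero-mean response to $e$. The input cancels from the recursion for $x_k-\hat x_k$, so this response has no estimation error. Its state therefore obeys $d_{k+1}=\Phi d_k+Be_k$, and its input is $Ld_k+e_k$. Hence
$$\Delta LQG=E[d_k^T(W+L^TUL)d_k]+\operatorname{tr}(U\Sigma_e).$$
The control Riccati equation can be written as $W+L^TUL=S-\Phi^TS\Phi$, which is also the equation defining $\Sigma_L$ in [1]. Stationarity of $d_k$ gives
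$$E[d_k^T(S-\Phi^TS\Phi)d_k]=\operatorname{tr}(B^TSB\Sigma_e),$$
and (a) follows.

(b) By (6), the matrices $\widetilde\Sigma$ and $\widetilde\Sigma-CB\Sigma_eB^TC^T$ are affine in $\Sigma_e$. The second is at least $Q_a>0$, by Corollary 1.1 and passage to the limit. Since $-\log|\cdot|$ is convex on positive definite matrices, both divergences are continuous and convex in $\Sigma_e$.

The feasible set is compact because $H>0$, so a maximizer exists. Write its spectral decomposition as $\sum_i\lambda_ib_ib_i^T$, and put
$$M_i=\frac{J\,b_ib_i^T}{b_i^THb_i},\qquad t_i=\frac{\lambda_i\,b_i^THb_i}{J}.$$
Each $M_i$ is feasible, $t_i\ge0$, and $\sum_it_i\le1$. The maximizer equals $\sum_it_iM_i$, so it is a convex combination of $0,M_1,\dots,M_p$. By convexity, one of these matrices is also a maximizer. The argument is the same when the $b_i$ are prescribed. ∎
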